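\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\begin{document}
\title{Group Testing within $O(K\log\log\frac NK)$ Tests of the Counting Bound using Irregular Sparse-Graph Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-adaptive group testing with $K$ defectives among $N$ items when a small number of mistakes is allowed. Let $\lambda=\log_2(N/K)$. The best known efficient schemes use $(1+\xi)K\lambda$ tests, for any constant $\xi>0$, and decode in time polynomial in $N$. We give a scheme that makes $o(K)$ mistakes with $K\lambda+O(K\log\lambda)$ tests, so the excess per defective falls from linear to logarithmic in $\lambda$. Its decoding time is $K2^{O(\sqrt\lambda\log^2\lambda)}$. To recover a $(1-\epsilon)$ fraction of the defectives it needs $(1-\epsilon)K\lambda+O(K\log\lambda)$ tests, while even adaptive schemes need $(1-\epsilon)K\lambda-5K$. These results hold whenever $K=o(N)$ and $K\ge\lambda^4$. For $K\ge N^{\alpha}$ with $\alpha>0$ fixed, a variant decodes in time $O(K\lambda)$ with an excess of $O(K\lambda^{2/3}\log^2\lambda)$ tests. The scheme combines an irregular sparse graph with a greedy threshold decoder and uses no spatial coupling.
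\end{abstract}

\section{Introduction}
In Group Testing (GT), $K$ of $N$ items are defective, and a test on a pool of items reports whether the pool contains a defective. The problem goes back to Dorfman \cite{dorfman}; see \cite{survey} for its history and applications. Throughout, $\log$ has base 2 and $\lambda=\log(N/K)$. Since a test yields one bit, at least $\log\binom NK=K\lambda+O(K)$ tests are needed. Hwang's adaptive algorithm \cite{hwang} meets this counting bound up to an additive $O(K)$.

For non-adaptive schemes the answer depends on the guarantee. If the whole defective set must be found with high probability (w.h.p.), then $(1+o(1))K\lambda$ tests do not suffice for $K=N^\alpha$ with $\alpha$ close to 1 \cite{optimal}. In approximate recovery a small fraction of mistakes is tolerated. Scarlett and Cevher \cite{phase,howlittle} showed that the counting bound can then be met to first order by exhaustive decoding. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{optimal} used spatial coupling to reach $(1+\xi)K\lambda$ tests, for every constant $\xi>0$, in time polynomial in $N$. Their method has since been extended to noisy tests \cite{noisy} and threshold tests \cite{threshold}. All these results concern the leading term.

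A second line of work seeks decoding time sublinear in $N$. The SAFFRON scheme \cite{saffron} recovers a $(1-\epsilon)$ fraction of the defectives with $O(K\log N)$ tests and time. Vem, Janakiraman and Narayanan \cite{vem} reduced both to $O(K\lambda)$, with a leading constant above 24 in the number of tests at $\epsilon=10^{-3}$. Binary splitting \cite{ps,cn} later gave exact recovery with $O(K\log N)$ tests and time. Wang, Gabrys and Guruswami \cite{wgg} brought its number of tests close to $(K\log N)/\ln2$, and Guruswami and Wang \cite{gacha} obtained order-optimal tests with fast decoding under noise.

\subsection*{Our Contributions}
We improve the main theorem of \cite{vem} by making its leading constant optimal and by bounding the remaining excess over the counting bound. For recovery of a $(1-\epsilon)$ fraction of the defectives w.h.p., with $\epsilon$ fixed and $K=N^\alpha$, the results compare as follows.
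\begin{center}
\begin{tabular}{|l|l|l|}\hline
Scheme & Tests & Decoding time\\\hline
Regular-SAFFRON \cite{vem} & $O_{\epsilon,\alpha}(K\lambda)$ & $O(K\lambda)$\\
Spatial coupling \cite{optimal}, leaving items untested as in \cite{howlittle} & $(1-\epsilon)K\lambda+\xi K\lambda$ & $\mathrm{poly}(N)$\\
Theorems \ref{thm:main} and \ref{thm:floor} & $(1-\epsilon)K\lambda+O(K\log\lambda)$ & $K^{1+o(1)}$\\
Theorems \ref{thm:linear} and \ref{thm:floor} & $(1-\epsilon)K\lambda+O(K\lambda^{2/3}\log^2\lambda)$ & $O(K\lambda)$\\
Counting bound & at least $(1-\epsilon)K\lambda-5K$ & any\\\hline
\end{tabular}
\end{center}
We know of no earlier polynomial-time non-adaptive scheme whose excess is proved to be $O(K\lambda^{1-c})$ for a constant $c>0$. As in \cite{phase,optimal}, our output may contain a vanishing fraction of false alarms.

The main difficulty is that the evidence for one defective is a sum of about $\lambda$ random terms, and so fluctuates by about $\sqrt\lambda$ bits. Decoding the defectives one by one in a fixed order calls for a safety margin of that size. We instead accept each defective as soon as its evidence is sufficient. The degrees are spread so that early and late acceptances cancel to first order (Lemma \ref{lem:mean}).

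Several ingredients have precedents. Successive threshold decoding with unequal resources follows the sparse superposition codes of Joseph and Barron \cite{jb} and irregular erasure codes \cite{luby}. In channel coding with feedback, stopping at a threshold is known to remove a square-root penalty \cite{ppv}. Scoring items by their unexplained tests appears in \cite{abj,optimal}. Our search over prefixes is sequential decoding of the kind used in \cite{ps,cn}, and fragments of a name are linked by a short key as in \cite{gacha}. The degree profile and the second-order analysis are the new parts.

\section{Problem Statement}
Let $S\subseteq[N]$ be the defective set, of known size $K$, and let $\mathbf x$ be its indicator vector. A testing matrix $\mathbf A\in\{0,1\}^{m\times N}$ produces the noiseless outcomes $\mathbf y=\mathbf A\odot\mathbf x$, where $\odot$ is the Boolean matrix product. The decoder returns a set $\hat S$ and makes $|\hat S\triangle S|$ \emph{mistakes}. The set $S$ is arbitrary but fixed, and probabilities refer to the random choice of $\mathbf A$.

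We assume throughout that $\lambda$ exceeds a sufficiently large absolute constant and that $K\ge\lambda^4$. Decoding time is the worst-case time on a RAM with $O(\log N)$-bit words. The decoder can read tables that describe the design, just as the decoder of \cite{vem} can read its graph.

\section{Review: Regular-SAFFRON}
The scheme of \cite{vem} places each item in $\ell$ of $c_\epsilon K$ bins of equal size. A signature matrix, shared by all bins, encodes the index of an item within its bin. A bin can be decoded if it contains one defective, or two of which one is already known.

\begin{theorem}[\cite{vem}]
Fix $\epsilon>0$ and an integer $p$ with $K=o(N^{1-1/p})$. For suitable constants $\ell$ and $c_\epsilon$, regular-SAFFRON finds a $(1-\epsilon)$ fraction of the defectives w.h.p.\ from $2pc_\epsilon K\log\frac{\ell N}{c_\epsilon K}$ tests, in time $O(K\lambda)$.
\end{theorem}

Empty bins, crowded bins and repeated encodings each waste a constant fraction of these tests. We keep the division into bins and the shared signature matrix. However, each item will lie in one bin only, each bin will hold many defectives, and the signature matrix will deliver almost one bit per test.

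\section{Proposed Scheme}
We first construct and analyze the signature matrix, and then assemble the bins.

\subsection*{Degree Profile}
For $u>0$ put
\[
W(u)=-\log(1-e^{-u}),\qquad i(u)=\tfrac12e^uW(u),\qquad d(u)=1/i(u).
\]

\begin{lemma}[Degree profile]\label{lem:profile}
\leavevmode
\begin{enumerate}
\item[(a)] $\int_0^{\ln2}i(u)\,du=1$, and $\int_0^{t}i(u)\,du=O(t\log\frac1t)$ as $t\to0$.
\item[(b)] $d'>0$, $0<d<2$ and $d(\ln2)=1$. As $u\to0$, $d(u)\to0$ and $d'(u)=\Theta(1/(u\log^2\frac1u))$.
\item[(c)] Let $\phi$ be the inverse of $d$ on $(0,d(1)]$, continued by its tangent line beyond $d(1)$. Then $\phi'$ is Lipschitz on $(0,\infty)$, with some absolute constant $c_0\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The substitution $v=e^u/2$ turns the first integral into
\[
\int_{1/2}^1\log\frac v{v-1/2}\,dv=\Big[v\log v-(v-\tfrac12)\log(v-\tfrac12)\Big]_{1/2}^1=1.
\]
The series $(2\ln2)\,i(u)=\sum_{j\ge1}e^{-(j-1)u}/j$ shows that $d'>0$ and $d<2\ln2$, and $d(\ln 2)=1$ is immediate. With $c=2\ln2$, direct differentiation gives, as $u\to0$,
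\[
d(u)\sim\frac c{\ln(1/u)},\qquad d'(u)\sim\frac c{u\ln^2(1/u)},\qquad d''(u)\sim\frac{-c}{u^2\ln^2(1/u)}.
\]
This completes (a) and (b). Finally, $\phi''(d(u))=-d''(u)/d'(u)^3$ is continuous on $(0,1]$ and tends to 0 as $u\to0$, so it is bounded.
\end{proof}

\subsection*{Signature Matrix}
The columns of the signature matrix are indexed by $L$-bit strings, of which about $k$ will be active. Let $L,\Lambda$ be integers and $k$ a real number with
\begin{equation}\label{eq:range}
L\ge\Lambda^4,\qquad (L\Lambda)^2\le k\le2^\Lambda .
\end{equation}
Until the bins are introduced, $\Lambda$ is large and asymptotic notation refers to $\Lambda\to\infty$, uniformly subject to \eqref{eq:range}. Set
\[
\theta=L+5\Lambda,\qquad \eta=\frac{4c_0}\theta,\qquad Z=\int_{3\eta}^{\ln2+2\eta}i(u)\,du,\qquad h=\Big\lceil\frac{k\theta}Z\Big\rceil .
\]
The matrix will have $h$ rows. Lemma \ref{lem:profile} gives $Z=1+O(\theta^{-1}\log\theta)$, so
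\begin{equation}\label{eq:rows}
h=k\,(L+O(\Lambda)).
\end{equation}
It also gives
\begin{equation}\label{eq:gap}
\min\{d(3\eta)-d(2.5\eta),\ d(2.5\eta)-d(2\eta)\}=\Omega(1/\log^2\theta).
\end{equation}
To allow a fast search, each column is built in $R$ stages. Put
\[
R=\lceil\sqrt\theta/\Lambda^2\rceil,\qquad D=\theta/R,\qquad L_r=\min\{L,\lceil(r+1)D\rceil\}\quad(1\le r\le R).
\]
Then $\sqrt\theta\Lambda^2/2\le D\le\sqrt\theta\Lambda^2$, $L_1\ge4\Lambda$ and $L_R=L$. The first $4\Lambda$ bits of a string are its \emph{key}, and the first $L_r$ bits are its \emph{stage-$r$ prefix}.

\begin{definition}[Irregular signature ensemble]\label{def:sig}
Give each key an independent \emph{rank} $u$ with density $i(u)/Z$ on $[3\eta,\ln2+2\eta]$. Independently for each stage $r$ and each string of length $L_r$, draw a Poisson number of edges with mean $\theta d(u)/R$, where $u$ is the rank of the string's key. Each edge ends at an independent uniform test in $[h]$. For every $r$, a string $x\in\{0,1\}^L$ owns the edges of its stage-$r$ prefix. It takes part in every test at which one of its edges ends.
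\end{definition}

Edges are always counted with multiplicity. Strings with distinct keys have independent ranks and edges.

\subsection*{Decoding}
The decoder maintains the set $V$ of \emph{unexplained} tests, those that contain no string accepted so far. Initially $V=[h]$, and negative tests stay in $V$ throughout. We write
\[
v=|V|/h,\qquad s=\ln(2v),\qquad\text{so that}\qquad W(s)=\log\frac v{v-1/2}.
\]
A collection of edges has \emph{score} $-\infty$ if one of them ends at a negative test. Otherwise its score is $W(s)$ times the number of its edges that end in $V$.

A stage-$r$ prefix is \emph{viable} if, for every interval $I\subseteq[r]$, its edges from the stages in $I$ score at least $(|I|-1)D$. A string is \emph{accepted} if it is viable at stage $R$ and all its edges together score at least $\theta$.

The decoder runs $\theta$ rounds. In each round it lists the viable prefixes stage by stage, by trying all extensions of those in the previous list. It then records the accepted strings and removes their tests from $V$. It aborts with empty output if $v\le1/2$, if a list has more than $2^{4D}$ entries, or if it has accepted more than $2k$ strings in total.

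All comparisons are between edge counts and integer thresholds that depend only on $|V|$ and $|I|$, and these are stored with the design. A prefix has $2^{O(D)}$ extensions and $h,\theta\le2^{O(\Lambda)}$, so the running time is $2^{O(D)}$.

To see the purpose of the profile, note that an edge of an active string not yet accepted scores about $vW(s)=i(s)$ on average. A string of rank $u$ should therefore be accepted at about the time when $s$ has decreased to $u$.

\subsection*{Analysis}
Let $\omega=\Lambda^{2/3}$. Fix a set $T$ of $k'$ active strings such that
\begin{equation}\label{eq:regular}
\text{their keys are distinct and }|k'-k|\le\omega\sqrt k .
\end{equation}
By \eqref{eq:range},
\begin{equation}\label{eq:small}
\frac{\omega}{\sqrt k}=o(\eta),\qquad \frac{k'\theta}{Zh}=1+o(\eta).
\end{equation}
Call an event \emph{negligible} if its probability is $\exp(-\Omega(\omega^2))$. A union of $2^{O(\Lambda)}$ such events, with uniform constants, is again negligible.

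Let $n_x(V)$ be the number of edges of $x$ that end in $V$. For $v>1/2$ define
\[
\tau(V)=\theta/W(s)=\theta v\,d(s)\le\theta ,
\]
and let $\tau(V)=\theta$ otherwise. Put $f_x(V)=n_x(V)\one\{n_x(V)<\tau(V)\}$. This counts the unexplained edges that $x$ leaves behind if it misses the threshold.

\begin{lemma}[One round in expectation]\label{lem:mean}
For a fixed set $V$ with $s\ge2.5\eta$ and any string $x$,
\[
\E f_x(V)\le\frac{v\theta}Z\Big(s-\frac74\eta+o(\eta)\Big).
\]
\end{lemma}
\begin{proof}
Write $\tau=\tau(V)$. Given the rank $u$, the count $n=n_x(V)$ is Poisson with mean $a=v\theta d(u)$. Let $G_t$ be a Gamma variable of shape $t$ and scale 1. For integer $t$ it is the $t$-th arrival time of a unit-rate Poisson process, and it is stochastically increasing in $t$. Hence
\[
\E[n\one\{n<\tau\}\mid u]=a\Pr(n+1<\tau\mid u)\le a\Pr(G_{\lfloor\tau\rfloor}>a)\le a\Pr(G_\tau>a).
\]
Put $X=G_\tau/(v\theta)$. Averaging over $u$ and using $i(u)d(u)=1$,
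\[
\E f_x(V)\le\frac{v\theta}Z\int_{3\eta}^{\ln2+2\eta}\Pr(X>d(u))\,du\le\frac{v\theta}Z\,\E(\phi(X)-3\eta)^+ .
\]
We have $\E X=d(s)$ and $\operatorname{Var}X=d(s)/(v\theta)\le2/\theta$. Expand $\phi$ about $d(s)$. The linear term has mean zero, so Lemma \ref{lem:profile}(c) gives
\[
\E\phi(X)\le s+\tfrac{c_0}2\operatorname{Var}X\le s+\eta/4 .
\]
By Chebyshev's inequality and \eqref{eq:gap}, $\Pr(\phi(X)<2\eta)=O(\theta^{-1}\log^4\theta)=o(1)$. Thus $\E(3\eta-\phi(X))^+\le\eta+o(\eta)$, and
\[
\E(\phi(X)-3\eta)^+=\E\phi(X)-3\eta+\E(3\eta-\phi(X))^+\le s-\tfrac74\eta+o(\eta).\qedhere
\]
\end{proof}

We next study an \emph{oracle decoder}, which examines only the active strings and ignores viability. It starts from $T_0=T$ and $V_0=[h]$. In round $t=0,\dots,\theta-1$ it sets
\[
T_{t+1}=\{x\in T_t: n_x(V_t)<\tau(V_t)\}
\]
and obtains $V_{t+1}$ by removing from $V_t$ the tests of the strings in $T_t\setminus T_{t+1}$. Let $v_t,s_t$ be the values of $v,s$ for $V_t$.

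For $U\subseteq T$, let $V_t^U$ be the sets produced by the same rule started from $T\setminus U$. They are independent of the ranks and edges of $U$. A string has no effect on the oracle decoder until it is removed, so induction on $t$ gives
\begin{equation}\label{eq:leave}
U\subseteq T_t\quad\Longrightarrow\quad V_q=V_q^U\ \text{ for all }q\le t .
\end{equation}

\begin{lemma}[Oracle decoder analysis]\label{lem:oracle}
Outside a negligible event, the following hold.
\begin{enumerate}
\item[(a)] The fraction $z$ of negative tests satisfies $\ln(2z)=\eta+o(\eta)$. In particular $s_t\ge\eta/2$ for all $t$.
\item[(b)] For every $t<\theta$, every $x\in T_t$, of rank $u$ say, and every interval $I\subseteq[R]$, the number of edges of $x$ from the stages in $I$ that end in $V_t$ is within $\omega\sqrt\theta$ of $v_t\theta d(u)|I|/R$.
\item[(c)] $T_\theta=\emptyset$.
\end{enumerate}
\end{lemma}
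\begin{proof}
(a) Given the ranks $u_x$, the tests are negative independently, each with probability $e^{-\mu}$, where $\mu=h^{-1}\sum_{x\in T}\theta d(u_x)$. We have $\E d(u_x)=(\ln2-\eta)/Z$. Apply Hoeffding's inequality first to the ranks and then to the tests. Outside a negligible event, $\mu=\E\mu+O(\omega/\sqrt k)$ and $|z-e^{-\mu}|\le\omega/\sqrt h$. By \eqref{eq:small}, $\ln(2z)=\eta+o(\eta)$. The last claim follows from $v_t\ge z$.

(b) By \eqref{eq:leave} we may replace $V_t$ by $V_t^{\{x\}}$. Given this set and $u$, the count is Poisson with the stated mean, which is at most $2\theta$. Since $\omega\sqrt\theta\le\theta$, the Chernoff bound shows that a larger deviation has probability at most $2e^{-\omega^2/6}$. Take a union bound over $t$, $x$ and $I$.

(c) Let $F_t=\sum_{x\in T_t}f_x(V_t)$, the number of edges from $T_{t+1}$ into $V_t$. We first bound $F_t$ and then deduce a bound on $s_{t+1}$.

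Fix $t$, a size $w$ with $\ln(2w/h)\ge2.5\eta$, and $\beta>0$. Put $g_x(V)=e^{\beta f_x(V)}-1\ge0$. Let $f$ have the law of $f_x(V)$ for a fixed set of size $w$; this law does not depend on the set. We have
\[
e^{\beta F_t}=\prod_{x\in T_t}(1+g_x(V_t))=\sum_{U\subseteq T_t}\prod_{x\in U}g_x(V_t).
\]
By \eqref{eq:leave} and the independence of $V_t^U$ from the strings of $U$,
\[
\E\big[e^{\beta F_t}\one\{|V_t|=w\}\big]
\le\sum_{U\subseteq T}\E\Big[\one\{|V_t^U|=w\}\prod_{x\in U}g_x(V_t^U)\Big]
\le\sum_{U\subseteq T}(\E e^{\beta f}-1)^{|U|}=(\E e^{\beta f})^{k'} .
\]
Since $0\le f\le\theta$, Hoeffding's lemma and Markov's inequality with the best $\beta$ give
\[
\Pr\big(|V_t|=w,\ F_t>k'\E f+\omega\theta\sqrt k\big)\le e^{-2\omega^2k/k'} .
\]
Take a union bound over $t$ and $w$, and apply Lemma \ref{lem:mean} and \eqref{eq:small}. Outside a negligible event,
\begin{equation}\label{eq:edges}
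s_t\ge2.5\eta\quad\Longrightarrow\quad F_t/|V_t|\le s_t-\tfrac74\eta+o(\eta).
\end{equation}

Next fix $t$ and $U\subseteq T$. Condition on all ranks, on all edges of $T\setminus U$, and on the number of edges of each string in $U$. Condition also on which of the nested sets $V_0^U,\dots,V_t^U$ contain the endpoint of each edge of $U$. These data determine whether $T_{t+1}=U$: this happens exactly when the process on $T\setminus U$ has removed all its strings by the end of round $t$, and $n_x(V_q^U)<\tau(V_q^U)$ for all $x\in U$ and $q\le t$.

When $T_{t+1}=U$, the data also determine $V_t$, $V_{t+1}$ and $F_t$, and the endpoints of the $F_t$ edges from $U$ into $V_t$ are still independent and uniform on $V_t$. The negative tests are exactly the tests of $V_{t+1}$ that these edges miss. Moving one endpoint changes their number by at most one, and $F_t\le k'\theta=O(h)$. By McDiarmid's inequality, applied conditionally and then averaged, outside a negligible event we have for every $t$
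\[
z\ge v_{t+1}(1-1/|V_t|)^{F_t}-\omega/\sqrt h .
\]
Taking logarithms and using (a), we get $s_{t+1}\le\eta+F_t/|V_t|+o(\eta)$. With \eqref{eq:edges} this yields
\[
s_t\ge2.5\eta\quad\Longrightarrow\quad s_{t+1}\le s_t-\eta/2 .
\]
As $s_0=\ln2$, some $t\le(2\ln2)/\eta<\theta$ has $s_t<2.5\eta$. In that round, (b), \eqref{eq:gap} and $\omega\le\theta^{1/6}$ show that every $x\in T_t$ satisfies
\[
n_x(V_t)\ge v_t\theta d(3\eta)-\omega\sqrt\theta\ge v_t\theta d(2.5\eta)\ge\tau(V_t).
\]
Hence $T_{t+1}=\emptyset$.
\end{proof}

It remains to show that the actual decoder follows the oracle.

\begin{lemma}[Signature decoder analysis]\label{lem:bin}
If $T$ satisfies \eqref{eq:regular}, the decoder outputs exactly $T$ with probability at least $1-2^{-\Lambda}$.
\end{lemma}
\begin{proof}
Condition on all ranks and on the edges of $T$, and suppose that the conclusions of Lemma \ref{lem:oracle} hold. The sets $V_t$ are now fixed. We examine a round of the actual decoder with $V=V_t$.

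\emph{Active strings.} Their edges avoid the negative tests. A string of $T\setminus T_t$ scores 0, and a string of $T_{t+1}$ scores less than $\theta$, so neither is accepted. A string of $T_t\setminus T_{t+1}$ scores at least $\theta$. Apply Lemma \ref{lem:oracle}(b) to $[R]$ and to an interval $I$. The score of this string on $I$ is at least
\[
|I|D-2W(s_t)\,\omega\sqrt\theta .
\]
Since $s_t\ge\eta/2$, we have $W(s_t)=O(\log\theta)=O(\Lambda)$. The subtracted term is therefore $O(\Lambda^{5/3}\sqrt\theta)\le D$, and the string is accepted.

\emph{Other prefixes.} An edge that belongs to no active string has an independent uniform endpoint. It multiplies $2^{\text{score}}$ by a factor of mean
\[
(1-v_t)+(v_t-z)\frac{v_t}{v_t-1/2}\le1,
\]
because $z\ge1/2$. By Markov's inequality, any fixed collection of stages consisting of such edges scores at least $y$ with probability at most $2^{-y}$.

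Consider a stage-$r$ prefix that is not a prefix of an active string. Let $j<r$ be the last stage at which it agrees with the prefix of an active string, with $j=0$ if there is none. The bound just proved applies to its stages $j+1,\dots,r$. There are at most $2^{L_r}$ such prefixes with $j=0$. For $j\ge1$ we must have $L_j<L$, hence $L_j\ge(j+1)D$, and there are at most $k'2^{L_r-(j+1)D}$ such prefixes.

Viability requires a score of at least $(r-j-1)D$ on the stages $j+1,\dots,r$, and $L_r\le(r+1)D+1$. Including the active prefixes, the expected length of the list at stage $r$ is thus at most
\[
k'+2^{2D+1}+Rk'2^{D+1}\le2^{3D}.
\]
The list exceeds $2^{4D}$ entries with probability at most $2^{-D}$.

Now take $r=R$. Acceptance requires a score of at least $\theta$ on the stages $j+1,\dots,R$ if $j=0$, and at least $\theta-(j+1)D$ if $j\ge1$. The expected number of inactive strings accepted is therefore at most $Rk'2^{L-\theta}=Rk'2^{-5\Lambda}$.

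Summing over all rounds and stages, an overflow or a false acceptance has probability at most $\theta R(2^{-D}+k'2^{-5\Lambda})\le2^{-2\Lambda}$. If neither occurs, induction on $t$ shows that the two decoders agree in every round, and the output is $T$. Adding the negligible event of Lemma \ref{lem:oracle} completes the proof.
\end{proof}

\subsection*{Testing Scheme}
Let $\delta\in(0,1)$ be the permitted fraction of mistakes, and let $J\ge1$ be an integer that trades tests against time. The case $J=1$ gives the fewest tests. Set
\[
\Lambda=\lceil3\log(\lambda/\delta)\rceil,\quad b=\lceil\lambda/J\rceil,\quad L=4\Lambda+b,\quad M=\lfloor K/(L\Lambda)^2\rfloor,\quad k=K/M,
\]
and assume $J\Lambda^4\le\lambda$. Then $\Lambda^4\le L\le2\lambda/J$. Since $K\ge\lambda^4$,
\[
(L\Lambda)^2\le k\le2(L\Lambda)^2\le\lambda^3\le2^\Lambda .
\]
So \eqref{eq:range} holds, and $M\ge\lambda$.

\begin{definition}[Testing matrix]\label{def:matrix}
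An \emph{address} consists of a bin in $[M]$, a key of $4\Lambda$ bits, and $J$ fragments of $b$ bits each. There are $M2^{4\Lambda+Jb}\ge N$ addresses. Assign them to the items by a uniformly random injection, and independently draw one signature matrix from Definition \ref{def:sig}. For each bin and each $j\in[J]$, perform $h$ tests. In these tests an item of the bin uses the column indexed by its key followed by its $j$-th fragment.
\end{definition}

To decode a bin, run the signature decoder on each of its $J$ groups of tests. For each key that occurs exactly once in every output, join the $J$ fragments and report the item with that address, if there is one. With radix sorting of the keys and a stored trie of the addresses, this linking takes $O(K\lambda)$ time over all bins.

\begin{theorem}\label{thm:main}
Let $\lambda=\log(N/K)$ be sufficiently large and $K\ge\lambda^4$. Let $\delta\in(0,1)$, $\Lambda=\lceil3\log(\lambda/\delta)\rceil$, and let $J$ be an integer with $1\le J\le\lambda/\Lambda^4$. The scheme of Definition \ref{def:matrix} uses
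\[
m=K\lambda+O(JK\Lambda)
\]
tests and decodes in time $K2^{O(\Lambda^2\sqrt{\lambda/J})}$. For every defective set $S$ of size $K$, it satisfies $\E|\hat S\triangle S|\le\delta K$. The implied constants are absolute.

In particular, $J=1$ and $\delta=\lambda^{-2}$ give
\[
m=K\log\frac NK+O\Big(K\log\log\frac NK\Big)
\]
and decoding time $K2^{O(\sqrt\lambda\log^2\lambda)}$, with at most $K/\lambda$ mistakes with probability at least $1-1/\lambda$.
\end{theorem}
\begin{proof}
By \eqref{eq:rows}, $m=MJh=KJ(\lambda/J+O(\Lambda))$. The signature decoder is called $MJ\le K\lambda$ times, and each call takes time $2^{O(\Lambda^2\sqrt L)}$. This proves the bounds on tests and time.

Fix a bin, and let $k'$ be its number of defectives. This is hypergeometric with mean $k$, so the Chernoff bound gives $\Pr(|k'-k|>\omega\sqrt k)\le2e^{-\omega^2/3}$. The expected number of pairs of defectives that lie in the bin and share a key is at most $K^2M^{-2}2^{-4\Lambda}\le2^{-2\Lambda}$. Hence, except with probability $2^{-\Lambda}$, condition \eqref{eq:regular} holds in all $J$ groups of tests.

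The signature matrix is independent of the addresses. By Lemma \ref{lem:bin} and a union bound, the bin is decoded without mistakes except with probability at most
\[
\rho=(J+1)2^{-\Lambda}\le2\delta^3/\lambda^2 .
\]
A bin never contributes more than $k'+2k$ mistakes, and $\E k'^2\le k^2+k\le4k^2$. By the Cauchy--Schwarz inequality its expected contribution is at most $4k\sqrt\rho$. Summing over the bins, $\E|\hat S\triangle S|\le4K\sqrt\rho\le\delta K$. The final assertion follows from Markov's inequality.
\end{proof}

\section{Linear-Time Variant}
All groups of tests use the same signature matrix. When that matrix is small, its decoder can be tabulated once and reused.

\begin{theorem}\label{thm:linear}
In Theorem \ref{thm:main}, suppose also that $\log K\ge(\lambda\Lambda/J)^3$. Then the same output can be computed in time $O(K\lambda)$. In particular, if $K\ge N^\alpha$ for a fixed $\alpha>0$ and $K=o(N)$, then
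\[
m=K\lambda+O_\alpha(K\lambda^{2/3}\log^2\lambda)
\]
tests and time $O(K\lambda)$ suffice for $\E|\hat S\triangle S|\le K/\lambda^2$.
\end{theorem}
\begin{proof}
We have $h=O(L^3\Lambda^2)=O((\log K)/\Lambda)$ and $D=O(h)$. Running the signature decoder on all $2^h$ possible outcome vectors therefore takes time $2^{O(h)}=K^{o(1)}$. After that, each of the $MJ$ calls reads $h$ bits and copies at most $2k$ strings of length $L$, which takes time $O(h)$. The total time is $O(m)=O(K\lambda)$, including the construction of the table.

For the second claim take $\delta=\lambda^{-2}$ and $J=\lceil\alpha^{-1/3}\lambda^{2/3}\Lambda\rceil$. Then $J\Lambda^4\le\lambda$ for large $\lambda$, and $(\lambda\Lambda/J)^3\le\alpha\lambda\le\log K$.
\end{proof}

\section{Recovery with a Fixed Error Floor}
We return to the criterion of \cite{vem}, under which a fraction $\epsilon$ of the defectives may be missed. The device of leaving items untested and the counting argument are both standard \cite{howlittle}. We include them to keep track of the second-order terms.

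\begin{theorem}\label{thm:floor}
Let $2/\lambda\le\epsilon<1$, and let $J$ be admissible in Theorem \ref{thm:main} for $\delta=\lambda^{-2}$.
\begin{enumerate}
\item[(a)] There is a non-adaptive scheme with $(1-\epsilon)K\lambda+O(JK\log\lambda)$ tests that, with probability at least $1-2/\lambda$, reports at least $(1-\epsilon)K$ defectives and at most $K/\lambda$ other items. The time bounds of Theorems \ref{thm:main} and \ref{thm:linear} apply to it.
\item[(b)] Suppose that a scheme, possibly adaptive, uses at most $m$ tests. Suppose that for every $S$, with probability at least $1/2$, it reports at most $2K$ items of which at least $(1-\epsilon)K$ are defective. Then $m\ge(1-\epsilon)K\lambda-5K$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Omit the tests of the first $\lfloor(\epsilon-2/\lambda)M\rfloor$ bins, and report nothing from them. Since $M\ge\lambda$, a fraction $1-\epsilon+O(1/\lambda)$ of the tests remains, which gives the stated count.

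The number of defectives in the omitted bins is hypergeometric, with mean at most $(\epsilon-2/\lambda)K$ and variance at most $K$. It exceeds $(\epsilon-1/\lambda)K$ with probability at most $\lambda^2/K\le1/\lambda$. By Theorem \ref{thm:main}, the other bins produce more than $K/\lambda$ mistakes with probability at most $1/\lambda$.

(b) By averaging, some fixed choice of the scheme's randomness succeeds on at least half of the $\binom NK\ge2^{K\lambda}$ defective sets. For this choice there are at most $2^m$ outputs. Each output is successful for at most
\[
2^{2K}\sum_{j\le\epsilon K}\binom Nj\le2^{2K}\Big(\frac{eN}{\epsilon K}\Big)^{\epsilon K}\le2^{\epsilon K\lambda+4K}
\]
sets. Thus $m\ge(1-\epsilon)K\lambda-4K-1$.
\end{proof}

\section{Conclusion}
For approximate recovery, a single round of tests comes within $O(\log\log(N/K))$ tests per defective of the counting bound, with decoding time $K(N/K)^{o(1)}$. For $K=N^\alpha$, linear decoding time is possible with an excess of $O(\lambda^{2/3}\log^2\lambda)$ tests per defective. We have not obtained the smaller excess and linear time together in that regime, and we do not know whether an efficient decoder can reach an excess of $O(1)$ per defective. Our analysis assumes noiseless tests and known $K$. Unlike that of \cite{vem}, it allows a vanishing fraction of false alarms.

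\end{document}
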